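# Safe Policy Improvement Free of the State Space and the Horizon: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the guarantee of Safe Policy Improvement with Baseline Bootstrapping (SPIBB), where a baseline may only be modified on state-action pairs observed at least $N_\wedge$ times. For a fixed $N_\wedge$, the original guarantee and its refinements become vacuous as the number of states or the horizon grows. We design a variant, Ent-SPIBB, whose guarantee does not involve the state space, even a countably infinite one. If the baseline forgets its starting state in time $\tau$, we remove the horizon as well: the loss per step is of order $(\tau^2\log|\mathcal A|/N_\wedge)^{1/3}$. The same bound holds against every bootstrapped policy whose value has span of order $\tau$. Finally, we prove that no algorithm improves either state-free rate by more than an absolute constant.

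## 1 Introduction

An operator who replaces a working controller by one trained on its logs needs to know how much may be lost. This is hardest to tell for systems that have many states and run for a long time. Their logs are bound to be misleading somewhere, and the trained policy has time to get there.

Laroche, Trichelair and Tachet des Combes (2019) address this Batch Reinforcement Learning problem with SPIBB, which keeps the baseline's action probabilities wherever data are scarce. Their main theorem bounds the loss in terms of a count threshold $N_\wedge$. Wienhöft et al. (2023) and Engelen et al. (2026) have since tightened it. In all these bounds, the loss per step grows with both the number of states and the horizon.

Section 2 removes both dependencies. The first disappears without any assumption on the dynamics. The second disappears when the baseline forgets its starting state; no other policy is required to mix. We then relate our approach to earlier work.

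Section 3 gives a matching lower bound. It shows that the usual rate $N_\wedge^{-1/2}$ cannot hold uniformly over state spaces and horizons, and that the correct rate is $N_\wedge^{-1/3}$. Section 4 concludes, and the appendix contains all proofs.

## 2 SPI with Entropic Baseline Bootstrapping

The environment is an unknown MDP with a finite or countable state space $\mathcal X$, a finite action space with $|\mathcal A|\ge2$, random rewards in $[-R_{\max},R_{\max}]$, and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $z=(x,a)$. A known constant $V_{\max}\le HR_{\max}$ bounds the absolute value of the discounted return, almost surely, from every state and under every policy.

The performance of $\pi$ is $\rho(\pi)=\mathbb E_{x\sim\nu}V^\pi(x)$. The law $\nu$ is fixed in advance, for instance as the point mass at the initial state $x_0$. We let $\sigma_\pi^2\le V_{\max}^2$ be the supremum over starting states of the variance of the return, and $\mathrm{sp}(f)=\sup f-\inf f$.

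The dataset $\mathcal D$ consists of $2n$ independent episodes of a known stationary baseline $\pi_b$, started at $x_0$. We allow two protocols:

- **Episodic:** each episode runs until it enters a terminal state.
- **Continuing:** a single trajectory is cut at its returns to $x_0$.

Episode lengths are almost surely finite and otherwise arbitrary. The first $n$ episodes form $\mathcal D_1$ and the others form $\mathcal D_2$. Throughout, $N_\wedge\ge4$ is an integer and $\delta\in(0,1)$.

### 2.1 The SPIBB guarantee

Given a set $\mathfrak B$ of bootstrapped pairs, $\Pi_b$ is the set of stationary policies with $\pi(a|x)=\pi_b(a|x)$ on $\mathfrak B$. Laroche et al. bootstrap the pairs seen fewer than $N_\wedge$ times and optimize over $\Pi_b$ in the maximum likelihood model. Their Theorem 2 states that, with probability $1-\delta$, the loss relative to $\pi_b$ is at most

$$\frac{4V_{\max}}{1-\gamma}\sqrt{\frac2{N_\wedge}\log\frac{2|\mathcal X||\mathcal A|2^{|\mathcal X|}}\delta}\tag{1}$$

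minus the estimated gain. Their Lemma 2 extends this to every competitor in $\Pi_b$. We aim for that stronger form, since safety alone is achieved by returning $\pi_b$.

### 2.2 Ent-SPIBB methodology

**Known pairs.** Let $L=\lceil H\log N_\wedge\rceil$, and let $\kappa$ be the smallest positive integer such that

$$e^{\kappa/8}\ge\frac4\delta\min\Big\{|\mathcal X||\mathcal A|,\ \big(|\mathcal A|(N_\wedge+\kappa)\big)^{2L+1}\Big\}.\tag{2}$$

With $N_i(z)$ the number of visits to $z$ in episode $i$, we set

$$K=\Big\{z:\ \sum_{i=1}^n\min\{N_i(z),N_\wedge/\kappa\}\ge N_\wedge\Big\},\qquad\mathfrak B=(\mathcal X\times\mathcal A)\setminus K.\tag{3}$$

Thus no episode supplies more than a fraction $1/\kappa$ of the threshold. The set $K$ is finite. We write $K_x=\{a:(x,a)\in K\}$.

**Segments.** Suppose that a trajectory visits $K$ at time $t$, and next at time $t'$. The *segment* started at $t$ is

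$$(R,\beta,y)=\Big(\sum_{s=t}^{t'-1}\gamma^{s-t}r_s,\ \gamma^{t'-t},\ x_{t'}\Big),$$

with $\beta=0$ if there is no next visit. The *initial segment* is defined likewise, from time $0$ to the first visit, and may have duration zero. In the continuing protocol, segments run across episode boundaries, and a segment cut by the end of the data is discarded.

**Entropic targets.** For $Q:K\to\mathbb R$, let $\overline Q(y)$ be $\max_{a\in K_y}Q(y,a)$ clipped to $[-V_{\max},V_{\max}]$. The target of a segment is $Y(Q)=R+\beta\overline Q(y)$.

Let $m=\lfloor N_\wedge/4\rfloor$. If $\mathcal D_2$ contains at least $m$ segments started at $z$, we take a soft minimum of the first $m$ targets:

$$(\widehat{\mathcal T}Q)(z)=-\frac1\lambda\log\frac1m\sum_{i=1}^me^{-\lambda Y_{z,i}(Q)}.\tag{4}$$

Otherwise we set $(\widehat{\mathcal T}Q)(z)=-3V_{\max}$. The soft minimum is monotone and commutes with adding constants, and $\beta\le\gamma$. Hence $\widehat{\mathcal T}$ is a monotone $\gamma$-contraction, and value iteration converges to its fixed point.

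### 2.3 Ent-SPIBB

> **Algorithm 1: Ent-SPIBB**
>
> **Input:** $\mathcal D,\pi_b,N_\wedge,\delta$, and $0<\lambda\le1/(8V_{\max})$.
>
> 1. Compute $K$ from $\mathcal D_1$ by (3).
> 2. Compute the fixed point $\widehat Q$ of (4) from $\mathcal D_2$.
> 3. Let $\hat\pi$ copy $\pi_b$ on $\mathfrak B$. In each state, give the remaining probability to an action $\hat a(x)\in\arg\max_{a\in K_x}\widehat Q(x,a)$.
>
> **Return** $\hat\pi$.

**Theorem 1 (State-free safe policy improvement).** *Let*

$$\ell=\log(6/\delta)+\min\{\log(|\mathcal X||\mathcal A|),\ H\log|\mathcal A|\}.$$

*With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi_b$, and in particular for $\pi_b$,*

$$\rho(\hat\pi)\ge\rho(\pi)-24\lambda\sigma_\pi^2-\frac{225H\ell}{\lambda N_\wedge}.\tag{5}$$

*For $\lambda=V_{\max}^{-1}\min\{1/8,\,3\sqrt{H\ell/N_\wedge}\}$, this gives $\rho(\hat\pi)\ge\max_{\pi\in\Pi_b}\rho(\pi)-\zeta$, where*

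$$\zeta=147V_{\max}\sqrt{\frac{H\ell}{N_\wedge}}\le\frac{147V_{\max}}{1-\gamma}\sqrt{\frac1{N_\wedge}\log\frac{6|\mathcal A|}\delta}.\tag{6}$$

Up to the constant, the right side of (6) is (1) with the state space deleted. Relative to the baseline, the loss is reduced by the best true gain available in $\Pi_b$. A version with an estimated gain also holds.

**Proposition 1 (Computable certificate).** *Consider the episodic protocol, with $\nu$ the point mass at $x_0$. Let $\widehat\Delta$ be the average, over the episodes of $\mathcal D_2$, of the target $Y(\widehat Q)$ of the initial segment minus the observed return. With probability at least $1-2\delta$,*

$$\rho(\hat\pi)-\rho(\pi_b)\ge\widehat\Delta-\frac{57H\ell}{\lambda N_\wedge}-6V_{\max}\sqrt{\frac{\log(2/\delta)}n}.$$

### 2.4 Ent-SPIBB with hand-backs

In a continuing task, $V_{\max}$ is typically of order $HR_{\max}$, so the loss per step $\zeta/H$ in (6) still grows with the horizon. Theorem 3 will show that this is unavoidable without an assumption. Ours concerns only the baseline.

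**Assumption 1 (Forgetting time).** A number $\tau\ge1$ and a stopping rule $T$ are known with the following property. For some law $\mu$, the baseline started at any state has $\mathbb ET\le\tau$, and the law of $x_T$ is within total variation distance $1/N_\wedge$ of $\mu$.

The law $\mu$ need not be known. The assumption holds if the baseline reaches $x_0$ within $\tau$ expected steps from everywhere. It also holds with $T=\tau=t_{\rm mix}\lceil\log_2N_\wedge\rceil$ if the baseline has mixing time $t_{\rm mix}$. Define

$$\varepsilon=\sqrt{\frac{\tau\log(6/\delta)}{N_\wedge}}+\min\left\{\sqrt{\frac{\tau\log(|\mathcal X||\mathcal A|)}{N_\wedge}},\ \sqrt{\frac{\tau H\log|\mathcal A|}{N_\wedge}},\ \Big(\frac{\tau^2\log|\mathcal A|}{N_\wedge}\Big)^{1/3}\right\}.\tag{7}$$

We suppose $\varepsilon<1$, since the bound below is otherwise trivial.

> **Algorithm 2: Ent-SPIBB with hand-backs**
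>
> 1. Set $D=\tau/\varepsilon$, $H'=\min\{H,D\}$ and $\gamma'=1-1/H'$.
> 2. Obtain $\hat\pi$ from Algorithm 1 with discount $\gamma'$, return bound $H'R_{\max}$, and $\lambda=1/(8DR_{\max})$.
> 3. If $D\ge H$, return $\tilde\pi=\hat\pi$.
> 4. Otherwise, return the policy $\tilde\pi$ that repeats the following round. Follow $\pi_b$ until $T$. Then follow $\hat\pi$, ending the round after each step with probability $1-\gamma'/\gamma$.

**Theorem 2 (State-free and horizon-free safe policy improvement).** *Under Assumption 1, $\mathrm{sp}(V^{\pi_b})\le8\tau R_{\max}$. With probability at least $1-\delta$, for all $\pi\in\Pi_b$ with $\mathrm{sp}(V^\pi)\le8\tau R_{\max}$, and in particular for $\pi_b$,*

$$(1-\gamma)\big(\rho(\pi)-\rho(\tilde\pi)\big)\le2000R_{\max}\varepsilon\le2000R_{\max}\left[\Big(\frac{\tau^2\log|\mathcal A|}{N_\wedge}\Big)^{1/3}+\sqrt{\frac{\tau\log(6/\delta)}{N_\wedge}}\right].$$

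Here $\Pi_b$ is the class built in step 2. Competitors of larger span are covered by increasing $\tau$.

The exponent comes from a trade-off. In $D$ steps a policy can choose among $|\mathcal A|^D$ routes, and selecting the one with the most flattering samples costs about $\sqrt{\tau D\log|\mathcal A|/N_\wedge}$ per step. Handing control back to the baseline erases this selection, at a cost of $\tau/D$ per step. Balancing the two gives the cube root.

### 2.5 Other related works

Wienhöft et al. (2023) replace the logarithm in (1) by $\log(8|\mathcal X|^2|\mathcal A|^2/\delta)$. Engelen et al. (2026) combine this with a sharper simulation lemma, which leaves the order unchanged for large $N_\wedge$. Sharma et al. (2025) replace the size of the MDP by a data-dependent count, with the same dependence on $N_\wedge$ and $\gamma$ as in (1). Our segments correspond to the options in the proof of Laroche et al., and Sharma et al. also estimate a semi-MDP between well-visited states. We use none of these bounds in our proofs.

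Kearns, Mansour and Ng (2002) showed that, with a simulator, the number of samples per pair can be independent of $|\mathcal X|$. We borrow their counting of reachable states, and the comparison with the uniform policy from their earlier paper (2000). In a batch, however, samples are reused around loops, and the data themselves decide which pairs have enough of them.

The total variance argument comes from Azar, Munos and Kappen (2013), and the leave-one-out construction from Agarwal, Kakade and Yang (2020). Zurek and Chen (2026) sharpen the generative-model theory through Bellman residuals, and we claim no priority for the net-free argument of Lemma 2. Exponential utility in MDPs goes back to Howard and Matheson (1972).

Shortening the horizon and bounding variances by the span follow Wang, Wang and Yang (2022) and Zurek and Chen (2024). The closest offline result is that of Zurek, Zamir and Chen (2025). It depends on the span of a single policy, but also on $|\mathcal X|$, and it assumes independent samples with counts fixed in advance.

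## 3 Evaluation of the Guarantees

### 3.1 Can any algorithm beat the cube root?

We prove the lower bound for a small class of competitors. Let $\Pi_b^-$ be the class obtained by bootstrapping every pair seen in fewer than $N_\wedge$ episodes of $\mathcal D_1$. It is contained in the class of Laroche et al., and in ours whenever $\kappa\le N_\wedge$.

**Theorem 3 (Lower bound).** *There are absolute constants $c,\tau_0>0$ with the following property. Let $|\mathcal A|\ge3$, $N_\wedge\ge4$, $\tau_0\le\tau\le H$ and $R_{\max}=1$. There exist a baseline, a number $n$, and a finite family of finite MDPs such that:*

1. *In each MDP, the baseline reaches $x_0$ within $\tau$ expected steps from every state, and every stationary policy has $\mathrm{sp}(V^\pi)\le8\tau$.*
2. *For every algorithm, there is an MDP of the family in which, with probability at least $1/2$ under the continuing protocol, its output $\pi_{\rm alg}$ satisfies*

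$$(1-\gamma)\Big(\max_{\pi\in\Pi_b^-}\rho(\pi)-\rho(\pi_{\rm alg})\Big)\ge c\min\left\{1,\sqrt{\frac{\tau H\log|\mathcal A|}{N_\wedge}},\Big(\frac{\tau^2\log|\mathcal A|}{N_\wedge}\Big)^{1/3}\right\}.$$

*The output may be randomized and history-dependent, so it may keep learning after deployment.*

For fixed $\delta<1/2$, this matches the state-free terms of (7) up to a constant, in $N_\wedge$, $\tau$, $H$ and $|\mathcal A|$ together. Taking $\tau=H$ gives a loss of order $V_{\max}\min\{1,H\sqrt{\log|\mathcal A|/N_\wedge}\}$ with $V_{\max}=H$, which matches the right side of (6).

The condition $\kappa\le N_\wedge$ is mild, since (2) gives $\kappa=O(\log(1/\delta)+H\log N_\wedge\log(H|\mathcal A|N_\wedge))$. In Algorithm 2, $H$ is replaced by $H'\le\sqrt{\tau N_\wedge}$. The condition then holds for large $N_\wedge$, uniformly in $\mathcal X$ and $\gamma$.

### 3.2 How much is gained over earlier guarantees?

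The table gives the order of the loss per step for $R_{\max}=1$, $V_{\max}=H$ and fixed $\delta$.

| Guarantee | Finite state space | Uniformly in $\mathcal X$ |
|---|---|---|
| Laroche et al. | $H\sqrt{(\lvert\mathcal X\rvert+\log\lvert\mathcal A\rvert)/N_\wedge}$ | vacuous |
| Wienhöft et al.; Engelen et al. | $H\sqrt{\log(\lvert\mathcal X\rvert\lvert\mathcal A\rvert)/N_\wedge}$ | vacuous |
| Theorem 1 | $\sqrt{H\log(\lvert\mathcal X\rvert\lvert\mathcal A\rvert)/N_\wedge}$ | $H\sqrt{\log\lvert\mathcal A\rvert/N_\wedge}$ |
| Theorem 2 | $\sqrt{\tau\log(\lvert\mathcal X\rvert\lvert\mathcal A\rvert)/N_\wedge}$ | $(\tau^2\log\lvert\mathcal A\rvert/N_\wedge)^{1/3}$ |

The last column takes over when the number of states is exponential in the planning horizon. The instances of Theorem 3, and their datasets, are that large.

### 3.3 What is given up?

Our guarantees concern a modified algorithm, and we make no claim about the original one. The class $\Pi_b$ is built from capped counts on half of the data, so it can be smaller than the original class. Algorithm 2 needs $\tau$, and its output has memory: one bit when $T$ is a hitting time. The constants are large and have not been optimized.

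## 4 Conclusion and Future Work

A count threshold suffices for safe policy improvement in any countable state space. If the baseline forgets its starting state, it also suffices at every horizon. Among algorithms that compete with the bootstrapped policies of span $O(\tau)$, the optimal uniform loss per step is of order $(\tau^2\log|\mathcal A|/N_\wedge)^{1/3}$. We leave open whether this rate can be reached with a stationary output, or without capping the counts.

## References

- Agarwal, Kakade, Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- Azar, Munos, Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Engelen, Suilen, Simão, Jansen, Oliehoek, Pérez. Safe policy improvement from abstracted observations. arXiv:2612.34767, 2026.
- Howard, Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
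- Jaksch, Ortner, Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Kearns, Mansour, Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS 12, 2000.
- Kearns, Mansour, Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- Laroche, Trichelair, Tachet des Combes. Safe policy improvement with baseline bootstrapping. ICML, 2019. arXiv:1712.06924.
- Sharma, Benac, Parbhoo, Doshi-Velez. Decision-point guided safe policy improvement. AISTATS, 2025.
- Wang, Wang, Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv, 2022.
- Wienhöft, Suilen, Simão, Dubslaff, Baier, Jansen. More for less: safe policy improvement with stronger performance guarantees. IJCAI, 2023.
- Zurek, Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. NeurIPS, 2024.
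- Zurek, Chen. Bellman residual bracketing. arXiv:2611.19566, 2026.
- Zurek, Zamir, Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

## A Ent-SPIBB Theory Complements

### A.1 Notations for the proofs

We write $N=N_\wedge$ and $V=V_{\max}$, and note that $m\ge N/7$. We assume $K\ne\emptyset$, as otherwise $\Pi_b=\{\pi_b\}$. For a function $f$ of the pair or of the state, let

$$\langle d^\pi,f\rangle=(1-\gamma)\,\mathbb E^\pi_\nu\sum_{t\ge0}\gamma^tf(z_t).$$

Functions defined on $K$ are extended by zero. Let $u$ be the uniform policy. Comparing path probabilities gives, for every $\pi$,

$$\mathbb P^\pi(x_t=x)\le|\mathcal A|^t\,\mathbb P^u(x_t=x),\qquad\mathbb P^\pi(z_t=z)\le|\mathcal A|^{t+1}\,\mathbb P^u(z_t=z).\tag{8}$$

**Segment laws.** All policies in $\Pi_b$ agree on $\mathfrak B$ and give the same total mass to $K_x$. They therefore induce the same law for a segment started at $z\in K$, and the same law for the initial segment from $\nu$. We denote the corresponding expectations by $\mathbb E_z$ and $\mathbb E_0$. Both integrate over a fresh segment, with all data held fixed.

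At the end $y$ of a segment, $\pi$ draws its action from $\dot\pi(a|y)=\pi(a|y)/\pi_b(K_y|y)$ on $K_y$. Write $(\dot\pi F)(y)=\sum_{a\in K_y}\dot\pi(a|y)F(y,a)$ and $Y^\pi=R+\beta(\dot\pi Q^\pi)(y)$. Then

$$Q^\pi(z)=\mathbb E_zY^\pi,\qquad\rho(\pi)=\mathbb E_0Y^\pi.$$

Since $Y^\pi$ is a conditional expectation of a return, $|Y^\pi|\le V$. It follows that $|Y(Q)|\le3V$ for all $Q$.

Iterating over successive visits to $K$, for $F:K\to\mathbb R$ and $f\ge0$ we have

$$F(z)\le f(z)+\mathbb E_z[\beta(\dot\pi F)(y)]\ \text{ on }K\quad\Longrightarrow\quad\mathbb E_0[\beta(\dot\pi F)(y)]\le H\langle d^\pi,f\rangle.\tag{9}$$

**Ideal samples.** Condition on $\mathcal D_1$, which fixes $K$. For each $z\in K$, draw an infinite i.i.d. stack of baseline paths from $z$ to the next known pair or to termination. Draw one more stack of initial paths from $x_0$, with all stacks independent. By the strong Markov property, $\mathcal D_2$ can be generated by reading the next unused entry of the appropriate stack each time a path ends.

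Let $\mathcal T^\circ$ be the operator (4) computed from the first $m$ entries of every stack, whether or not they were read. Let $Q^\circ$ be its fixed point. The operators $\widehat{\mathcal T}$ and $\mathcal T^\circ$ agree at pairs with $m$ observed segments, and $\widehat{\mathcal T}\le\mathcal T^\circ$ elsewhere. Hence $\widehat Q\le Q^\circ$, and

$$\Gamma(x):=\max_{a\in K_x}\big(Q^\circ-\widehat Q\big)(x,a)\in[0,6V],$$

with $\Gamma(x)=0$ if $K_x=\emptyset$.

### A.2 Bellman residuals

Let $S_\eta[Y]=-\eta^{-1}\log\mathbb Ee^{-\eta Y}$. Let $\widehat S[Y]$ be the empirical version of $S_\lambda[Y]$ over $m$ independent copies of $Y$.

**Lemma 1 (Soft minimum).** *If $Y$ lies in an interval of length at most $1/\lambda$, then for all $t>0$,*

$$\mathbb P\big(\widehat S[Y]>\mathbb EY+t\big)\le e^{-\lambda mt/4},\qquad\mathbb P\big(\widehat S[Y]<S_{2\lambda}[Y]-t\big)\le e^{-\lambda mt/4}.$$

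*Proof.* On $[-1,1]$ we have $(1-e^{-s})/2\le\log(1+s/2)$. Indeed, the right side minus the left side vanishes at $0$, and its derivative has the sign of $e^s-1-s/2$, which is the sign of $s$. So $W=e^{-\lambda(Y-\mathbb EY)}$ satisfies $\mathbb Ee^{(1-W)/2}\le1$.

The first event is empty unless $\lambda t\le1$. In that case it forces the sample mean of $1-W$ above $1-e^{-\lambda t}\ge\lambda t/2$. Markov's inequality applied to $\prod_ie^{(1-W_i)/2}$ gives the first bound.

Now let $W=e^{-\lambda(Y-S_{2\lambda}[Y])}$, so that $\mathbb EW^2=1$ and $W\le e$. From $e^s\le1+s+s^2$ for $s\le1$, we get $\mathbb Ee^{(W-1)/2}\le1+\mathbb E(W^2-1)/4=1$. The second event forces the sample mean of $W-1$ above $\lambda t$, and we conclude in the same way. ∎

For $z\in K$, define the residual

$$e_z=\max\big\{0,\ Q^\circ(z)-\mathbb E_zY(Q^\circ),\ S_{2\lambda}[Y(Q^\circ)]-Q^\circ(z)\big\},$$

where $S_{2\lambda}$ is taken under $\mathbb E_z$.

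**Lemma 2 (Residual at one pair).** *For $z\in K$ and $t>0$, $\mathbb P(e_z>t\mid\mathcal D_1)\le2e^{-\lambda mt/4}$.*

*Proof.* Condition also on all stacks except that of $z$. For $q\in\mathbb R$, let $Q^q$ be the unique function with $Q^q(z)=q$ and $Q^q=\mathcal T^\circ Q^q$ on $K\setminus\{z\}$. This family does not depend on the stack of $z$. By contraction, $\|Q^q-Q^{q'}\|_\infty\le|q-q'|$.

For $\Phi\in\{\mathbb E_z,S_{2\lambda},\widehat S\}$, the map $q\mapsto\Phi[Y(Q^q)]$ is thus $\gamma$-Lipschitz. So $\psi_\Phi(q)=q-\Phi[Y(Q^q)]$ is an increasing bijection of $\mathbb R$. Moreover, $q^\circ=Q^\circ(z)$ is the root of $\psi_{\widehat S}$, and $Q^\circ=Q^{q^\circ}$.

The number $q_t=\psi_{\mathbb E_z}^{-1}(t)$ does not depend on the stack of $z$, and

$$\psi_{\mathbb E_z}(q^\circ)>t\iff q^\circ>q_t\iff\psi_{\widehat S}(q_t)<0\iff\widehat S[Y(Q^{q_t})]>\mathbb E_zY(Q^{q_t})+t.$$

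Likewise, with $q_t'=\psi_{S_{2\lambda}}^{-1}(-t)$, the event $\psi_{S_{2\lambda}}(q^\circ)<-t$ is the event $\widehat S[Y(Q^{q'_t})]<S_{2\lambda}[Y(Q^{q'_t})]-t$. Lemma 1 applies to both, because $6V\le1/\lambda$. ∎

**Lemma 3 (Residuals along any policy).** *With probability at least $1-\delta/2$, every policy satisfies $\langle d^\pi,e\rangle\le56\ell/(\lambda N)$.*

*Proof.* Let $\xi_z=\lambda me_z/8$. By Lemma 2, $\mathbb E\exp(\xi_z)\le1+\int_0^\infty2e^{-s}ds=3$ for every pair. As $m\ge N/7$, it suffices to show $\langle d^\pi,\xi\rangle\le\ell$.

If the minimum defining $\ell$ is $\log(|\mathcal X||\mathcal A|)$, Markov's inequality gives $\sum_z\exp(\xi_z)\le6|\mathcal X||\mathcal A|/\delta$ with the required probability. Then $\max_z\xi_z\le\ell$.

Otherwise, Markov's inequality gives $\langle d^u,\exp\xi\rangle\le6/\delta$ with the required probability. Draw $t$ with probability $(1-\gamma)\gamma^t$, so that $\mathbb E(t+1)=H$. By Jensen's inequality and (8), for every $\pi$,

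$$\exp\big(\langle d^\pi,\xi\rangle-H\log|\mathcal A|\big)\le\mathbb E^\pi\big[|\mathcal A|^{-(t+1)}\exp(\xi_{z_t})\big]\le\langle d^u,\exp\xi\rangle\le6/\delta.\qquad∎$$

### A.3 Known pairs that lack segments

In a large MDP, some pairs of $K$ may have fewer than $m$ segments in $\mathcal D_2$. Which ones do is correlated with the other samples. We handle this by symmetrization.

**Lemma 4 (Missing segments).** *With probability at least $1-\delta/2$, every policy satisfies $\langle d^\pi,\Gamma\rangle\le18V/N$.*

*Proof.* Call episodes $i$ and $n+i$ the $i$-th *couple*. Swapping each couple with an independent fair coin preserves the law of $\mathcal D$. We condition on the unordered couples, so that only the coins are random.

*Unlucky pairs.* For a pair $z$, give episode $i$ the weight $\min\{N_i(z),N/\kappa\}$. Call $z$ *eligible* if the $2n$ weights sum to at least $N$. Every pair of $K$ is eligible.

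For eligible $z$, let $I(z)$ be the shortest initial run of couples whose total weight $w$ is at least $N$. Call $z$ *unlucky* if $\mathcal D_2$ receives at most $N/4$ of this weight. The weight received has mean $w/2$, and is a sum of independent terms whose squared ranges add up to at most $wN/\kappa$. Hoeffding's inequality gives

$$\mathbb P(z\text{ is unlucky})\le\exp\Big(-\frac{2(w/4)^2}{wN/\kappa}\Big)\le e^{-\kappa/8}.$$

A pair of $K$ that is not unlucky has at least $m+1$ visits in $\mathcal D_2$, and hence $m$ complete segments. If the minimum in (2) is $|\mathcal X||\mathcal A|$, a union bound shows that $\Gamma=0$ with the required probability. We now treat the other case, and set $\Lambda=|\mathcal A|(N+\kappa)$.

*A graph that does not depend on the coins.* The *candidates* of an eligible pair $z$ are the first $m$ transitions out of $z$ in each episode of $I(z)$. An episode visiting $z$ weighs at least $\min\{1,N/\kappa\}$. So at most $\max\{N,\kappa\}+1\le N+\kappa$ episodes of $I(z)$ visit $z$, and $z$ has at most $m(N+\kappa)$ candidates. If $z\in K$ is not unlucky, its first $m$ segments all begin with candidates.

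Draw an edge from each recorded transition to:

- the next transition of its episode or, if there is none, the first transitions of the two episodes of the next couple;
- every candidate of every eligible pair at its arrival state.

Out-degrees are at most $2+|\mathcal A|m(N+\kappa)\le\Lambda^2/|\mathcal A|$. Let $\mathcal R_j(x)$ consist of $x$ and of the arrival states of all walks of at most $j$ transitions that begin with a candidate at $x$. These sets do not depend on the coins, and $|\mathcal R_L(x)|\le2(\Lambda^2/|\mathcal A|)^L$.

Call $x$ *bad* if some state of $\mathcal R_L(x)$ carries an unlucky pair. By (2),

$$\mathbb P(x\text{ is bad})\le2|\mathcal A|(\Lambda^2/|\mathcal A|)^Le^{-\kappa/8}\le\frac\delta{2N|\mathcal A|^L}.\tag{10}$$

*States that are not bad.* Suppose that $x$ is not bad. We claim that $\gamma^j\Gamma(y)\le6V\gamma^L$ for all $j$ and all $y\in\mathcal R_j(x)$. This is clear for $j\ge L$.

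For $j<L$, the two operators agree at every known pair of $y$. Hence $\Gamma(y)\le\max\beta\,\Gamma(y')$, where the maximum is over the segments $(R,\beta,y')$ used at these pairs. A segment with $\beta=\gamma^d>0$ has $d\ge1$ and $y'\in\mathcal R_{j+d}(x)$. The claim follows by downward induction on $j$. In particular, $\Gamma(x)\le6V\gamma^L\le6V/N$.

*Conclusion.* By (10) and Markov's inequality, with probability at least $1-\delta/2$ we have $\langle d^u,\mathbf 1_{\rm bad}\rangle\le1/(N|\mathcal A|^L)$. Using (8) for $t<L$, every policy then satisfies $\langle d^\pi,\mathbf 1_{\rm bad}\rangle\le1/N+\gamma^L\le2/N$. Therefore $\langle d^\pi,\Gamma\rangle\le6V/N+12V/N$. ∎

### A.4 Safe policy improvement of Ent-SPIBB

**Proof of Theorem 1.** We work on the events of Lemmas 3 and 4, and compare both policies with $\rho^\circ=\mathbb E_0Y(Q^\circ)$.

*The trained policy.* Let $F(x,a)=(Q^\circ-Q^{\hat\pi})_+(x,a)+\Gamma(x)$. Since $\hat a$ is greedy for $\widehat Q\le Q^\circ$,

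$$\max_{a\in K_y}Q^\circ(y,a)\le Q^\circ(y,\hat a(y))+\Gamma(y).$$

As $|Q^{\hat\pi}|\le V$, this yields $\overline{Q^\circ}(y)-Q^{\hat\pi}(y,\hat a(y))\le F(y,\hat a(y))$. By the definition of $e_z$, for $z=(x,a)\in K$,

$$F(z)\le e_z+\Gamma(x)+\mathbb E_z[\beta F(y,\hat a(y))].$$

We apply (9). Since $\ell\ge\log12$ and $\lambda\le1/(8V)$, we have $18V\le\ell/\lambda$, and so

$$\rho^\circ-\rho(\hat\pi)\le H\langle d^{\hat\pi},e+\Gamma\rangle\le\frac{57H\ell}{\lambda N}.\tag{11}$$

*The competitor.* Fix any $\pi\in\Pi_b$. On $K$, let $v(z)=\mathrm{Var}_z(Y^\pi)$ and $\Delta=\min\{(Q^\pi-Q^\circ)_+,2V\}$. For every $a\in K_y$ we have $Q^\pi(y,a)-\overline{Q^\circ}(y)\le\Delta(y,a)$. Hence

$$Y(Q^\circ)\ge Y^\pi-\beta(\dot\pi\Delta)(y).\tag{12}$$

The Cauchy–Schwarz inequality gives $S_{2\lambda}[A+B]\ge S_{4\lambda}[A]+S_{4\lambda}[B]$. Also $4\lambda|Y^\pi-Q^\pi(z)|\le1$, so $e^s\le1+s+s^2$ gives $S_{4\lambda}[Y^\pi]\ge Q^\pi(z)-4\lambda v(z)$. Combining these facts with $Q^\circ(z)\ge S_{2\lambda}[Y(Q^\circ)]-e_z$, we obtain

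$$\Delta(z)\le e_z+4\lambda v(z)+b_z,\qquad b_z=\frac1{4\lambda}\log\mathbb E_z\exp\big(4\lambda\beta(\dot\pi\Delta)(y)\big)\in[0,2V].$$

Let $\phi(s)=(\exp(4\lambda s)-1)/(4\lambda)$. It is convex and increasing, with $\phi(0)=0$, $\phi(s)\ge s$, and $\phi'\le3$ on $[0,2V]$. By convexity,

$$\phi(b_z)=\mathbb E_z\phi\big(\beta(\dot\pi\Delta)(y)\big)\le\mathbb E_z\big[\beta(\dot\pi\phi(\Delta))(y)\big].$$

Consequently,

$$\phi(\Delta(z))\le3e_z+12\lambda v(z)+\mathbb E_z\big[\beta(\dot\pi\phi(\Delta))(y)\big].$$

By (12), $\Delta\le\phi(\Delta)$ and (9),

$$\rho(\pi)-\rho^\circ\le\frac{168H\ell}{\lambda N}+12\lambda H\langle d^\pi,v\rangle.\tag{13}$$

*The variance.* From any starting state, consider the Doob martingale of the return that alternately reveals segments and the actions chosen at their ends. Revealing the segment started at $z_t\in K$ changes it by $\gamma^t(Y^\pi-Q^\pi(z_t))$. By orthogonality of the increments, $\mathbb E^\pi\sum_t\gamma^{2t}v(z_t)\le\sigma_\pi^2$.

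Now $\gamma^t=\gamma^{2t}+(1-\gamma)\sum_{s=1}^t\gamma^s\gamma^{2(t-s)}$. The Markov property at each time $s$ gives $H\langle d^\pi,v\rangle\le(1+\gamma)\sigma_\pi^2$. Adding (11) and (13) proves (5).

If $3\sqrt{H\ell/N}\le1/8$, substituting $\lambda$ and $\sigma_\pi\le V$ gives the constant $72+75=147$. Otherwise $\zeta\ge2V$ and the claim is trivial. The last inequality of (6) follows from $\ell\le H\log(6|\mathcal A|/\delta)$. ∎

**Proof of Proposition 1.** Given $\mathcal D_1$, the $n$ initial segments of $\mathcal D_2$ are i.i.d. and independent of $Q^\circ$. Their targets $Y(Q^\circ)$ have mean $\rho^\circ$, lie in $[-3V,3V]$, and dominate $Y(\widehat Q)$. The $n$ returns are i.i.d., have mean $\rho(\pi_b)$, and lie in $[-V,V]$.

Two applications of Hoeffding's inequality give $\widehat\Delta\le\rho^\circ-\rho(\pi_b)+8V\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta$. We conclude with (11). ∎

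### A.5 Safe policy improvement with hand-backs

**Proof of Theorem 2.** By scaling, take $R_{\max}=1$.

*Span of the baseline.* We have $V^{\pi_b}(x)=\mathbb E[\sum_{t<T}\gamma^tr_t+\gamma^TV^{\pi_b}(x_T)]$ and $1-\gamma^T\le T/H$. So $|V^{\pi_b}(x)-\mathbb EV^{\pi_b}(x_T)|\le2\tau$. By Assumption 1,

$$|V^{\pi_b}(x)-\mathbb E_\mu V^{\pi_b}|\le2\tau+\mathrm{sp}(V^{\pi_b})/4\quad\text{for all }x.$$

This implies $\mathrm{sp}(V^{\pi_b})\le8\tau$.

*Shortening the horizon.* Let $\pi\in\Pi_b$ have span at most $8\tau$ and state transition kernel $P$. Choose $g\in[-1,1]$ such that $W=V^\pi-gH$ satisfies $\|W\|_\infty\le4\tau$. Let $V^\pi_{\gamma'}$ be the value at discount $\gamma'$, and $W'=V^\pi_{\gamma'}-gH'$. Then

$$W'=(I-\gamma'P)^{-1}(I-\gamma P)W=W-(\gamma-\gamma')(I-\gamma'P)^{-1}PW,$$

so $\|W'\|_\infty\le8\tau$. With $\tilde r_t=r_t-g$, from any starting state,

$$\mathbb E^\pi\Big(\sum_t\gamma'^t\tilde r_t\Big)^2=\sum_t\gamma'^{2t}\,\mathbb E^\pi\big[\tilde r_t\big(\tilde r_t+2\gamma'W'(x_{t+1})\big)\big]\le2H'(2+16\tau)\le36\tau H'.$$

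This bounds $\sigma_\pi^2$ at discount $\gamma'$.

Let $\ell'$ be $\ell$ at horizon $H'$, and write (7) as $\varepsilon_1+\varepsilon_2$. Since $H'=\min\{H,\tau/\varepsilon\}$,

$$\frac{\tau\ell'}N=\varepsilon_1^2+\min\Big\{\frac{\tau\log(|\mathcal X||\mathcal A|)}N,\ \frac{\tau H\log|\mathcal A|}N,\ \frac{\tau^2\log|\mathcal A|}{N\varepsilon}\Big\}\le\varepsilon_1^2+\varepsilon_2^2\le\varepsilon^2.$$

Let $\rho'$ denote performance at discount $\gamma'$, started from $\nu$ if $D\ge H$ and from $\mu$ otherwise. By (5), with probability at least $1-\delta$, all such $\pi$ satisfy

$$\frac{\rho'(\pi)-\rho'(\hat\pi)}{H'}\le\frac{108\tau}D+\frac{1800D\ell'}N\le1908\varepsilon.\tag{14}$$

If $D\ge H$, we are done. Assume $H'=D<H$. The bounds on $W$ and $W'$ give

$$\frac{\rho(\pi)}H\le g+\frac{4\tau}H\le\frac{\rho'(\pi)}D+12\varepsilon.\tag{15}$$

*The rounds.* Let $\hat g=\rho'(\hat\pi)/D$ and $f=V^{\hat\pi}_{\gamma'}-\hat gD$. Then $\mathbb E_\mu f=0$, and both $\|f\|_\infty$ and $\mathrm{sp}(f)$ are at most $2D$.

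The length $\Theta$ of a $\hat\pi$-phase satisfies $\mathbb P(\Theta>t)=(\gamma'/\gamma)^t$. So a phase started at $x$ has $\mathbb E\sum_{t<\Theta}\gamma^t(r_t-\hat g)=f(x)$. From any state, the expected discounted sum of $r_t-\hat g$ over one round is therefore at least

$$-2\tau+\mathbb E[\gamma^Tf(x_T)]\ge-2\tau-\frac{2D}N-\frac{2D\tau}H\ge-6\tau,$$

where we used $D\le\sqrt{\tau N}\le\tau N$.

Moreover, $\mathbb E\gamma^\Theta=1-D/H$. The starting times $s_j$ of the rounds thus satisfy $\mathbb E\sum_j\gamma^{s_j}\le H/D$. Summing over rounds gives $\rho(\tilde\pi)/H\ge\hat g-6\varepsilon$. Together with (14) and (15), the loss per step is at most $1926\varepsilon$. ∎

## B Proof of the Lower Bound

Trees and slowly exited states are standard ingredients of such bounds (Jaksch, Ortner and Auer, 2010). Here the depth of the trees grows with $N$, while all spans remain of order $\tau$.

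### B.1 The environments

Let $\varepsilon_*$ be the minimum in Theorem 3. Set $\tau_0=10^6$, $c_0=10^{-4}$, and

$$k=|\mathcal A|-1,\quad b=\tau/2,\quad\eta=c_0\varepsilon_*,\quad D=\lfloor\min\{H,\tau/\varepsilon_*\}\rfloor,\quad J=\lceil10^6H\rceil.$$

These choices give

$$b\le D\le H,\qquad\eta D\le\tau,\qquad N\eta^2\le2c_0^2\tau D\log|\mathcal A|\le4c_0^2\tau D\log k.\tag{16}$$

The actions are $0,\dots,k$. Any action not described below leads to $x_0$.

- **Corridor.** There are $D$ states in a row, the first being $x_0$. Action $1$ advances. From the last state, it leads to the root of one of $J$ trees, drawn uniformly.
- **Trees.** Each tree is complete, $k$-ary and of depth $D$. At an internal node, action $i\ge1$ leads to child $i$. Tree $j$ has one *special* leaf $\theta_j$.
- **Leaves.** At a leaf $l$, action $1$ is called a *play*. It leads to $x_0$ with probability $1/D$, to the satellites $l^\pm$ with probabilities $(1\pm\eta_l)/(2b)$, and back to $l$ otherwise. Here $\eta_l=\eta$ if $l$ is special, and $\eta_l=0$ if not.
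- **Satellites.** At $l^\pm$, every action earns $\pm1$, returns to $l$ with probability $1/b$, and otherwise stays.

All other rewards are zero. The family is indexed by $\theta=(\theta_j)_j$.

Outside satellites, the baseline takes action $0$ with probability $1/2$. It spreads the rest uniformly over $1,\dots,k$ at internal nodes, and puts it on action $1$ in the corridor and at leaves. At satellites it takes action $0$.

A play lasts two steps on average, including any stay at a satellite. The baseline plays at most once on average per arrival at a leaf. It therefore reaches $x_0$ within $\max\{5,b+3\}\le\tau$ expected steps.

Under any policy, an arrival at a leaf is followed by at most $D$ plays on average. So the next visit to $x_0$ takes at most $5D$ expected steps, from any state.

A play at an ordinary leaf earns zero in expectation. A play at a special leaf at time $t$ earns $\gamma^tw$ in expectation, where

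$$w=\frac{\eta\gamma}{b\,(1-\gamma(1-1/b))}\in[\eta/4,\eta].$$

Hence $0\le\rho(\pi)\le\eta H$ for every policy, with performance measured from $x_0$. Stopping at $x_0$ shows that, for stationary $\pi$,

$$-b-5\eta D\le V^\pi(x)-V^\pi(x_0)\le b+\eta D.$$

By (16), the span is at most $7\tau$. This proves the first statement.

### B.2 A good competitor exists

An episode plays at a given leaf with probability $p=2^{-D-1}(2k)^{-D}/J$. We take $n=8N/p$. In this subsection, a pair is *known* if it is seen in at least $N$ episodes of $\mathcal D_1$.

Consider a state $i$ steps before the leaf level, with $0\le i\le2D$. Each of its actions of positive baseline probability appears in an episode with probability at least $2^ip$. The number of such episodes is binomial with mean $M\ge8N2^i$. By Chebyshev's inequality, the pair is unknown with probability at most $M/(7M/8)^2\le\frac2{49}2^{-i}$.

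Define $\pi\in\Pi_b^-$ as follows. At each state on the route to a special leaf, including that leaf, give all the mass of the known actions to the action that continues the route or plays, provided that this action is known. Elsewhere, copy the baseline.

Given the data, let $f$ be the probability that an excursion of $\pi$ from $x_0$ reaches a special leaf at which $\pi$ always plays. The probability of leaving the route at a state is at most the indicator that the route's action is unknown, plus the baseline mass of the unknown actions. At the leaf, it suffices that actions $0$ and $1$ are known. Therefore

$$\mathbb E(1-f)\le2\sum_{i\ge0}\tfrac2{49}2^{-i}<\tfrac16,\qquad\text{so}\qquad\mathbb P(f\ge\tfrac12)\ge\tfrac23.$$

At a leaf where $\pi$ always plays, the expected discounted number of plays is $1/(1-\alpha)$, where

$$\alpha=\mathbb E\big[\gamma^{\text{duration of a play}};\ \text{no return to }x_0\big]\ge1-\frac1D-\frac2H\ge1-\frac3D.$$

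Also $\gamma^{2D}\ge1/16$, and an excursion has $1-\mathbb E\gamma^{\rm length}\le5D/H$. By renewal at $x_0$, with probability at least $2/3$ for every $\theta$,

$$\rho(\pi)\ge\frac{f\cdot\frac1{16}\cdot\frac\eta4\cdot\frac D3}{5D/H}\ge\frac{\eta H}{1920}.\tag{17}$$

### B.3 No algorithm finds it

Draw the $\theta_j$ independently and uniformly. The likelihood of $\mathcal D$ factorizes over trees, so they remain independent given $\mathcal D$. Let $q=\mathbb E\max_l\mathbb P(\theta_j=l\mid\mathcal D)$, which does not depend on $j$ by symmetry.

Compare the law of $\mathcal D$ with its law when tree $j$ has no special leaf and the other trees are unchanged. The $2n$ episodes contain on average at most $4np=32N$ plays at $\theta_j$. Each contributes Kullback–Leibler divergence at most $\eta^2/b$. By the chain rule and (16),

$$I(\theta_j;\mathcal D)\le I(\theta_j;\mathcal D\mid\theta_{-j})\le64N\eta^2/\tau\le256c_0^2D\log k.$$

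Fano's inequality bounds the probability of guessing a uniform variable with $k^D$ values by $(I+\log2)/\log k^D$. Thus $q\le256c_0^2+1/D$.

Now deploy $\pi_{\rm alg}$. Its $i$-th entry into a tree occurs at time at least $iD$, because of the corridor. The tree is drawn uniformly and independently of the past, and has already been entered during deployment with probability at most $i/J$.

If the tree is new, neither the earlier deployment history nor the descent carries information about its special leaf beyond $\mathcal D$. So the probability that the $i$-th entry occurs and ends at a special leaf is at most $q+i/J$. Each such arrival earns at most $\eta D$ in expectation. Therefore

$$\mathbb E\rho(\pi_{\rm alg})\le\eta D\sum_{i\ge1}\gamma^{iD}\Big(q+\frac iJ\Big)\le\eta H\Big(q+\frac HJ\Big)\le10^{-5}\eta H.$$

Since $\rho(\pi_{\rm alg})\ge0$, Markov's inequality gives $\rho(\pi_{\rm alg})\le\eta H/4000$ with probability at least $0.96$. Combined with (17), the gap is at least $\eta H/4000$ with probability at least $2/3-0.04>1/2$.

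This holds on average over $\theta$, and hence for some $\theta$. Theorem 3 follows with $c=c_0/4000$. ∎
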